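# On Individual Fairness and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score is published once and then used by many decision makers, each with their own costs. Individual fairness requires similar people to receive similar distributions of decisions, and the best individually fair rule changes with the costs. We show that one score can nevertheless serve everyone. For every population, similarity metric and binary outcome, there is a perfectly calibrated score that is individually fair up to a factor of 4 in the metric, and that is at least as useful to every decision maker as every individually fair mechanism. With $k$ outcomes, the optimal factor is $\Theta(k)$. The same theorem gives universally optimal mechanisms for differential privacy.

We then determine what is possible within groups. Optimality within every group whose membership varies smoothly in the metric still costs a constant factor, and it can be learned without knowing the metric. It is, however, incompatible with exact calibration. Achieving both up to error $\epsilon$ costs $\Theta(\log(1/\epsilon))$, and calibration within those groups costs $\Theta(1/\epsilon)$.

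## 1 Introduction

Risk tools in criminal justice, lending and medicine usually report a probability and leave the decision to someone else. Different users weigh false positives against false negatives differently, and each applies a threshold of their own. Calibration is what justifies this practice. It is known to conflict with equal error rates across groups [6, 17]. Pleiss et al. [21] showed that a single error constraint can be restored by withholding information from randomly chosen people. They identified the interaction of such guarantees with *individual* fairness as a question for future work.

Individual fairness, as defined by Dwork et al. [7], requires people who are close in a given metric to receive close distributions of outcomes. This puts the very idea of a general-purpose score in doubt. Without the constraint, the true conditional probability is the best score for every user. With it, a mechanism can draw only limited distinctions between neighbors, and different thresholds call for different distinctions. Publishing the best fair decision for each threshold does not solve the problem, because the fairness violations can add up.

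Our main result is that a general-purpose score exists once the metric is scaled by an absolute constant. The score is exactly calibrated, and it loses no utility against any individually fair mechanism in any decision problem. The constant does not depend on the population, the metric or the number of decision makers. With $k$ possible outcomes it lies between $(k+1)/2$ and $2k$.

We then add group guarantees. Call a group *smooth* if similar people have similar chances of belonging to it. Define the *price* of a guarantee as the least scaling of the metric under which some individually fair score always provides it. For binary outcomes we obtain the following.

| Guarantee | Price |
|---|---|
| Calibrated and optimal for the population | between $3/2$ and $4$ |
| Optimal for every smooth group | between $3/2$ and $8$ |
| $\epsilon$-calibrated for the population, $\epsilon$-optimal for every smooth group | $\Theta(\log(1/\epsilon))$ |
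| $\epsilon$-calibrated and $\epsilon$-optimal for every smooth group | $\Theta(1/\epsilon)$ |

The third row contains a new impossibility theorem. Any two of individual fairness, calibration and optimality within groups can be achieved together, but all three cannot.

## 2 Related Work

**Individual fairness** was introduced in [7], with distributions compared either multiplicatively or in total variation. That paper finds the best fair mechanism for one fixed loss by linear programming. Relaxations that can be learned from samples appear in [16, 22]. We keep the constraint for every pair of people and treat all losses at once.

**Omniprediction** [14] asks for one score that competes with a class of rules under many losses. It follows from multicalibration [15], which is calibration within many overlapping groups. Nearly optimal learning rates are known [13, 20], also within subgroups [2]. We borrow from this literature the game in which an adversary places weights on thresholds, benchmarks and groups. Our learning algorithm is closest to that of Gibbs and Tibshirani [13]. The forecaster's usual reply in such games randomizes between two adjacent values, as in forecast hedging [9], and can change abruptly between similar people. Our contribution is a reply that is equally safe and varies smoothly. Theorem 5 shows that no route through multicalibration can give a constant factor.

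**Universal private mechanisms** are closely related, since differential privacy is multiplicative individual fairness for the Hamming metric. Ghosh et al. [12] showed that one mechanism for a counting query is optimal for all Bayesian users with monotone losses. Brenner and Nissim [4] showed that this fails for sums and histograms, and Fernandes et al. [8] studied general metrics. These works allow arbitrary priors and keep the privacy level fixed. We fix the distribution of the data under each outcome, allow any metric, and change the privacy level by a constant factor. We know of no earlier result of this form.

Our formula resembles inverse-gap weighting for bandits [1, 10], although its exponent and analysis differ.

## 3 Problem Setup

A *population* is a random pair $(x,y)$. The features $x$ lie in a finite set $X$ with a pseudometric $d$; no bound depends on $|X|$. The outcome $y$ is one of the $k\ge2$ vertices of the probability simplex $\Delta\subset\mathbb R^k$. When $k=2$ we identify $\Delta$ with $[0,1]$ and take $y\in\{0,1\}$.

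A *mechanism* $M$ maps $x$ to a random output in a standard Borel space, using coins independent of $(x,y)$. A *score* $h$ is a mechanism with outputs in $\Delta$. We also write $h$ for the random variable $h(x)$.

**Definition 1 (Individual fairness [7]).** A function $\phi:X\to[0,\infty)$ is *$\lambda$-smooth* if $\phi(x)\le e^{\lambda d(x,x')}\phi(x')$ for all $x,x'$. A mechanism $M$ is *$\lambda$-fair* if $x\mapsto\Pr[M(x)\in S]$ is $\lambda$-smooth for every event $S$. It is *fair* if it is $1$-fair.

Nonnegative combinations of $\lambda$-smooth functions are $\lambda$-smooth, and the constants add under products and quotients. Thus normalizing $\lambda$-smooth weights gives a $2\lambda$-fair mechanism. Mixing and post-processing preserve $\lambda$-fairness.

A *group* is a nonzero function $g:X\to[0,1]$, the probability that a person with features $x$ is a member. As in [17], membership says nothing further about $y$ once $x$ is known. We write $\mathbb E_g$ for expectation over the population reweighted by $g$. The whole population is $g\equiv1$. The table above refers to $1$-smooth groups.

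**Definition 2 (Calibration).** A score is *calibrated for $g$* if $\mathbb E_g[y\mid h]=h$. For $k=2$, it is *$\epsilon$-calibrated for $g$* if $|\mathbb E_g[y\mid h]-h|\le\epsilon$ almost surely. When no group is named, we mean $g\equiv1$.

A *decision problem* has a finite set of at least two actions, where action $a$ has utility $u_a\cdot y$ for some $u_a\in\mathbb R^k$. A user who takes a score $v$ at face value plays a uniformly random maximizer $a(v)$ of $u_a\cdot v$.

**Definition 3 (Optimality).** A score $h$ is *optimal for $g$* if, for every decision problem and every fair mechanism $M$ that outputs actions,
$$\mathbb E_g[u_{a(h)}\cdot y]\ \ge\ \mathbb E_g[u_{M(x)}\cdot y].$$

The benchmark $M$ may be designed for the particular problem and group. The score may not.

For $k=2$, the basic problem is whether to flag a person, where flagging has utility $y-t$ for a threshold $t\in(0,1)$. A *classifier* flags with probability $c(x)$, and it is fair when $c$ and $1-c$ are $1$-smooth. Let $[h>t]$ be the indicator of $h>t$, with value $1/2$ at a tie, and set
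$$\mathrm{Adv}_g(h;c,t)=\mathbb E\big[g(x)\,([h>t]-c(x))\,(y-t)\big].$$
We call $h$ *$\epsilon$-optimal for $g$* if $\mathrm{Adv}_g(h;c,t)\ge-\epsilon\,\mathbb E g$ for all fair $c$ and all $t\in(0,1)$.

### 3.1 Geometric Characterization of Optimality

Fix a person $x$, a classifier $c$ and a threshold $t$. If the true risk were $v$, the amount by which the classifier falls short of the ideal decision would be
$$D_x(v)=c(x)\,(t-v)_++(1-c(x))\,(v-t)_+ .$$
This *gap function* has two useful properties, and both survive averaging over decision makers.

- If $c$ is fair, then $x\mapsto D_x(v)$ is $1$-smooth for each $v$.
- The tangent line to $D_x$ at $v\ne t$, evaluated at $y$, equals $([v>t]-c(x))(y-t)$. This is the advantage over $c$ of reporting $v$.

We therefore want a distribution over $v$ that depends smoothly on $D_x$ and whose average tangent is nonnegative at every outcome. There is a closed form in every dimension.

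**Lemma 1.** *Let $D:\Delta\to(0,\infty)$ be Lipschitz, and let $V$ have density proportional to $D^{-k}$ on $\Delta$. For every $y\in\Delta$,*
$$\mathbb E\big[D(V)+\nabla D(V)\cdot(y-V)\big]\ge0 .$$

*Proof.* Work in the affine hull of $\Delta$, which has dimension $k-1$. Almost everywhere,
$$\operatorname{div}\big[(v-y)\,D(v)^{1-k}\big]=(k-1)\,D(v)^{-k}\big[D(v)+\nabla D(v)\cdot(y-v)\big].$$
By the divergence theorem for Lipschitz fields, the integral of the left side is the outward flux of $(v-y)D^{1-k}$ through the boundary. This flux is nonnegative because $\Delta$ is convex and contains $y$. ∎

## 4 Relaxing the Metric to Serve Every Decision Maker

**Feasibility.** Lemma 1 satisfies any one weighted average of decision makers and groups. A separation argument then satisfies all of them together (Section S1).

**Theorem 1 (Universal fair score).** *For every population and every metric:*

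*(a) There is a $2k$-fair score that is calibrated and optimal for the population.*

*(b) For every $\gamma\ge0$, there is a $2k(1+\gamma)$-fair score that is optimal for all $\gamma$-smooth groups simultaneously.*

Some relaxation of the metric is unavoidable, and the factor in (a) is within a factor of four of the best possible (Section S2).

**Theorem 2.** *Let $\lambda<(k+1)/2$. For some population and metric, no $\lambda$-fair score is optimal for the population. This remains true for arbitrary $\lambda$-fair mechanisms, even if each user may post-process the output freely.*

**An Algorithm.** For binary outcomes, the construction becomes a simple learning procedure. Its inputs are a finite set $\mathcal H$ of classifiers, a finite set $\mathcal G$ of groups, and data. The metric is not an input.

> **Algorithm 1: Aggregation by Inverse Squared Gaps**
>
> **Input:** $\mathcal H$, $\mathcal G$, and independent samples $(x_1,y_1),\dots,(x_n,y_n)$.
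>
> Let $N=\lceil\sqrt n\rceil$ and $K=N|\mathcal G||\mathcal H|$. Let $t_i=(i-\frac12)/N$ for $1\le i\le N$, with $t_0=0$ and $t_{N+1}=1$. Start with the uniform distribution $\pi$ on triples $(g,c,i)\in\mathcal G\times\mathcal H\times\{1,\dots,N\}$.
>
> For $s=1,\dots,n$:
>
> 1. Define $D_x(v)=\frac1N+\sum_{g,c,i}\pi_{g,c,i}\,g(x)\big[c(x)(t_i-v)_++(1-c(x))(v-t_i)_+\big]$.
> 2. Let $h_s(x)$ output $j/N$, for $0\le j\le N$, with probability proportional to $\dfrac{t_{j+1}-t_j}{D_x(t_j)\,D_x(t_{j+1})}$.
> 3. Let $r_s(g,c,i)=g(x_s)\big(\Pr[h_s(x_s)>t_i]-c(x_s)\big)(y_s-t_i)$, where the probability is over the coins of $h_s$. Multiply $\pi$ by $\exp(-r_s\sqrt{2\ln K/n})$ and renormalize.
>
> **Return** the uniform mixture $h$ of $h_1,\dots,h_n$.

**Theorem 3.** *The output of Algorithm 1 has the following properties.*

*(a) For every sample, it is $4(1+\gamma)$-fair in every metric for which the classifiers in $\mathcal H$ are fair and the groups in $\mathcal G$ are $\gamma$-smooth.*

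*(b) For $\delta\le1/e$, with probability at least $1-\delta$,*
$$\mathrm{Adv}_g(h;c,t)\ge-5\sqrt{\ln(K/\delta)/n}\qquad\text{for all }g\in\mathcal G,\ c\in\mathcal H,\ t\in(0,1).$$

The proof is in Section S3. Up to a logarithmic term, this is the usual rate for agnostically learning a single classifier. Since the metric is never used, parties who disagree about it can all accept the score, provided each accepts the ingredients under their own metric.

**Implications.** Blackwell's theorem [3] states the following for a finite-valued $y$. If an observation $O$ has at least the Bayes utility of $O'$ in every finite decision problem, then some randomized map $R$ makes $(R(O),y)$ equal in law to $(O',y)$. Combining this with Theorem 1(a) gives a strong form of universality.

**Corollary 1.** *The joint law of $(M(x),y)$, for any fair mechanism $M$, can be reproduced by post-processing one calibrated $2k$-fair score.*

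In the setting of [21] there are two disjoint groups with separate scores, and the concern is inequity within a group. Apply Corollary 1 to each group. Any criterion that depends only on the law of score and outcome in each group, and that fair scores can meet, can then be met by post-processing the same two $4$-fair scores. This includes calibration together with any equal-cost constraint, with identical error rates. The scores can be built before the criterion is chosen.

For privacy, let $X$ be a set of databases and let $d$ be $\varepsilon_0$ times the Hamming distance. Let $y$ be a uniformly random index of the distribution that generated $x$.

**Corollary 2.** *For any distributions $P_1,\dots,P_k$ on databases, there is one $2k\varepsilon_0$-differentially private mechanism with the following property. For every $\varepsilon_0$-differentially private $M$, some post-processing of it has the same output law as $M$ under each $P_i$.*

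For $k=2$ this is a private analogue of the Neyman–Pearson lemma. The ROC curve of a single $4\varepsilon_0$-private statistic lies on or above every $\varepsilon_0$-private test, with no independence assumption on the records.

**Total Variation.** The other definition in [7] is additive. Call $M$ *additively $\lambda$-fair* if $M(x)$ and $M(x')$ are within total variation distance $\lambda d(x,x')$. A different construction gives a logarithmic factor for this notion (Section S4).

**Theorem 4.** *Let $k=2$ and $\epsilon\in(0,1)$. There is a calibrated, additively $4\ln(1+1/\epsilon)$-fair score with $\mathrm{Adv}_1(h;c,t)\ge-\epsilon$ for every additively $1$-fair classifier $c$ and every $t\in(0,1)$.*

## 5 The Price of Calibration

In this section $k=2$. Theorem 1 offers either calibration or optimality within groups. The true risk $\mathbb E[y\mid x]$ offers both, but it need not be $\lambda$-fair for any $\lambda$.

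**Impossibility of Satisfying All Three Conditions.** No constant factor reconciles the three goals (Section S5).

**Theorem 5 (Impossibility).** *For every $\lambda\ge0$ and each statement below, there is a population with $|X|=2$ on which the statement holds for all $\lambda$-fair scores $h$.*

*(a) If $h$ is $\epsilon$-calibrated, and $\epsilon$-optimal for all $1$-smooth groups, then $\epsilon\ge\frac1{36}(1+4^\lambda)^{-2}$.*

*(b) If $h$ is $\epsilon$-calibrated for all $1$-smooth groups, then $\epsilon\ge\frac1{22(1+\lambda)}$.*

In (a), positive outcomes are rare, and they are rarer still in one group. A $\lambda$-fair score cannot isolate the positives, so calibration forces it to overstate that group's risk. At some threshold, following the score is then worse for the group than flagging nobody.

**Matching Upper Bounds.** Both bounds have the right order (Section S6).

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for every population, metric, $\gamma\ge0$ and $\epsilon\in(0,\frac12]$.*

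*(a) Some $C(1+\gamma)\log(1/\epsilon)$-fair score is $\epsilon$-calibrated, and $\epsilon$-optimal for all $\gamma$-smooth groups.*

*(b) Some $C(1+\gamma)/\epsilon$-fair score is both $\epsilon$-calibrated and $\epsilon$-optimal for all $\gamma$-smooth groups.*

## 6 Discussion and Conclusion

Individual fairness does not require a separate tool for each decision maker. Up to a constant factor in the metric, one calibrated score matches every fair rule. The conflict appears when calibration is combined with group guarantees. Calibration within groups is usually defended on the ground that users can then act on the score without regard to group membership. Measured against fair rules, that benefit costs only a constant factor, whereas calibration within groups costs $\Theta(1/\epsilon)$.

These results have limits. The factor multiplies an exponent, so it matters little for very similar people and a good deal for dissimilar ones. The guarantees concern distributions of scores, so they do not answer the objection in [21] to randomization itself. The group results cover smooth groups, and disjoint groups whose members the metric does not compare. We leave open the exact constant in Theorem 1, and whether the logarithm in Theorem 4 is necessary.

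---

# Supplementary Information

Two standard tools are used repeatedly. The first is a form of the minimax theorem.

**Lemma 2.** *Let $\mathcal K$ be a compact convex set, and let $\mathcal T$ be a family of continuous affine functions on it, called tests. Fix $T_0\in\mathcal T$. Suppose that every finite combination of tests that has positive coefficients and includes $T_0$ is nonnegative somewhere on $\mathcal K$. Then some point of $\mathcal K$ makes all tests nonnegative.*

*Proof.* By compactness, it suffices to treat finitely many tests, including $T_0$. The image of $\mathcal K$ under these tests is compact and convex. If it misses the nonnegative orthant, strict separation gives a combination with nonnegative coefficients whose maximum on $\mathcal K$ is negative. Increasing all coefficients slightly contradicts the hypothesis. ∎

The $\lambda$-fair scores form a compact convex set in the weak topology. So do the $\lambda$-fair, or additively $\lambda$-fair, scores with values in a fixed finite set.

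The second tool is *rounding*. Suppose $h$ takes values in $\{0,1/N,\dots,1\}$, and let $t_i=(i-\frac12)/N$ for $1\le i\le N$. For $t\in(0,1)$, the rule $[h>t]$ equals a rule $[h>t_i]$ with $|t-t_i|\le1/(2N)$, or the average of two such rules. Therefore
$$\mathrm{Adv}_g(h;c,t)\ \ge\ \min_i\mathrm{Adv}_g(h;c,t_i)-\frac{\mathbb Eg}{2N}.\tag{S1}$$

## S1 Proof of Universality (Theorem 1)

We prove (b) first. For a decision problem and $\tau>0$, let
$$\Phi(v)=\tau\ln\sum_a e^{u_a\cdot v/\tau}.$$
This function is infinitely differentiable, and $\Phi(v)>u_a\cdot v$ for every action. For each such $\Phi$, each fair mechanism $M$ that outputs actions, and each $\gamma$-smooth group $g$, define
$$T(h)=\mathbb E\Big[g(x)\Big(\Phi(h)+\nabla\Phi(h)\cdot(y-h)-u_{M(x)}\cdot y\Big)\Big].$$
These tests are continuous and affine on the $2k(1+\gamma)$-fair scores. Let $T_0$ be any test with $g\equiv1$.

Consider a combination $\sum_i\pi_iT_i$ as in Lemma 2, and put
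$$D_x(v)=\sum_i\pi_i\,g_i(x)\sum_a\Pr[M_i(x)=a]\,\big(\Phi_i(v)-u_{i,a}\cdot v\big).$$
This is positive because $T_0$ is included. For fixed $v$, it is a nonnegative combination of the $(1+\gamma)$-smooth functions $g_i(x)\Pr[M_i(x)=a]$. Hence $x\mapsto D_x(v)^{-k}$ is $k(1+\gamma)$-smooth.

Let $h(x)$ have density proportional to $D_x^{-k}$. Then $h$ is $2k(1+\gamma)$-fair, and
$$\sum_i\pi_iT_i(h)=\mathbb E\big[D_x(h)+\nabla D_x(h)\cdot(y-h)\big]\ge0,$$
by Lemma 1 applied conditionally on $(x,y)$. Lemma 2 now gives one $2k(1+\gamma)$-fair score $h$ with $T(h)\ge0$ for every test.

Keep this $h$ fixed and let $\tau\to0$. For every $v$, we have $\Phi(v)\to\max_a u_a\cdot v$, and $\nabla\Phi(v)$ tends to the average of the maximizing vectors $u_a$. So $\Phi(v)+\nabla\Phi(v)\cdot(y-v)$ tends to the expected utility of $a(v)$ at $y$. Bounded convergence gives (b).

For (a), take $\gamma=0$ and let $\bar h=\mathbb E[y\mid h]$. This is a post-processing of $h$, so it is $2k$-fair. It is calibrated by the tower property. The action $a(\bar h)$ maximizes conditional expected utility given $h$, so it does at least as well as $a(h)$. ∎

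## S2 Proof of the Lower Bound (Theorem 2)

The calculation is related to known variance bounds for private noise [11]. Let $m=k-1$, $n\ge2$ and $s=1/(kn)$. Let $x$ be uniform on $\{s,2s,\dots,ns\}^m$. Given $x$, outcome $i\le m$ has probability $x_i$, and outcome $k$ takes the remaining probability. Put all distinct points at distance $R$, where
$$e^R=32mk^2n^2 .$$

For $i\le m$ and $t\in(0,1)$, consider the two-action problem with utilities $y_i-t$ and $0$. The mechanism that takes the best action for $x$, but switches with probability $1/(1+e^R)$, is fair. Its utility is at least $\mathbb E(x_i-t)_+-e^{-R}$.

Suppose a $\lambda$-fair mechanism with output $O$ can be post-processed to match each of these utilities. Let $\hat x=\mathbb E[x\mid O]$. The best utility obtainable from $O$ is $\mathbb E(\hat x_i-t)_+$. Integrating over $t$ gives $\frac12\mathbb E[x_i^2-\hat x_i^2]\le e^{-R}$, and so
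$$\mathbb E\|x-\hat x\|^2\le2me^{-R}=s^2/16 .$$

Almost surely, the posterior probabilities of any two points are within a factor $e^{\lambda R}$. Choose such a posterior whose variance $\mathbb E[\|x-\hat x\|^2\mid O]$ is at most $2me^{-R}$. Let $q$ be its largest probability.

At most one grid point lies at distance less than $s/2$ from $\hat x$. The variance is therefore at least $(1-q)s^2/4$, which forces $q\ge1/2$. It follows that every point has posterior probability at least $e^{-\lambda R}/2$.

The uniform distribution on the grid has variance $ms^2(n^2-1)/12\ge m/(16k^2)$. Hence
$$2me^{-R}\ \ge\ \tfrac12e^{-\lambda R}\sum_x\|x-\hat x\|^2\ \ge\ \frac{m\,n^m e^{-\lambda R}}{32k^2}.$$
This says that $n^m\le64k^2(32mk^2n^2)^{\lambda-1}$. If $\lambda<(k+1)/2$, then $2(\lambda-1)<m$, and the inequality fails for large $n$. ∎

## S3 Analysis of Algorithm 1 (Theorem 3)

In each round, $x\mapsto D_x(v)$ is positive and $(1+\gamma)$-smooth. The weights in Step 2 are then $2(1+\gamma)$-smooth. So each $h_s$ is $4(1+\gamma)$-fair, as is their mixture. This proves (a).

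Since $D_x$ is affine on $[t_j,t_{j+1}]$, the weight in Step 2 equals $\int_{t_j}^{t_{j+1}}D_x(v)^{-2}\,dv$. Thus $h_s(x)$ exceeds each of $t_1,\dots,t_N$ with the same probability as a draw from the density proportional to $D_x^{-2}$. Let $\pi_s$ be the distribution used in round $s$. Lemma 1 gives
$$\langle\pi_s,r_s\rangle+1/N\ge0 .$$

The entries of $r_s$ lie in $[-1,1]$. The exponential weights bound [5, Theorem 2.2], rescaled to this range, states that for every triple
$$\sum_s\langle\pi_s,r_s\rangle\le\sum_s r_s(g,c,i)+\sqrt{2n\ln K}.$$
Given the earlier samples, $r_s(g,c,i)$ has mean $\mathrm{Adv}_g(h_s;c,t_i)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every triple satisfies
$$\sum_s\mathrm{Adv}_g(h_s;c,t_i)\ge\sum_sr_s(g,c,i)-\sqrt{2n\ln(K/\delta)} .$$
Combine the three inequalities, divide by $n$, and apply (S1). The total loss is at most
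$$\frac3{2N}+2\sqrt{2\ln(K/\delta)/n}\ \le\ 5\sqrt{\ln(K/\delta)/n}.\qquad∎$$

## S4 Total Variation (Theorem 4)

Let $N=\lceil1/\epsilon\rceil$. We apply Lemma 2 to scores with values in $\{0,1/N,\dots,1\}$ and to the tests $\mathrm{Adv}_1(h;c,t_i)+\epsilon/2$. Rounding by (S1), followed by the recalibration in Section S1, then gives the theorem.

Fix a combination of tests with total weight $1$. Let $\pi_i$ be the weight on threshold $t_i$, and let $c_i$ be the weighted average of the classifiers attached to it. Put $a_j=\pi_1+\dots+\pi_j$. For $a\in(a_{i-1},a_i]$, define $t(a)=t_i$ and $c_x(a)=c_i(x)$. Let
$$\varphi_y(a)=\int_0^a(y-t(b))\,db .$$
This function is concave, $1$-Lipschitz, and affine between consecutive $a_j$. Reporting $j/N$ has weighted utility $\varphi_y(a_j)$.

Let $c_x^*$ be the nonincreasing rearrangement of $c_x$. Rearrangement does not increase uniform distance, so $\|c_x^*-c_{x'}^*\|_\infty\le d(x,x')$. Let $S\in[0,1]$ be a random variable with $\Pr[S>a]=c_x^*(a)$ for almost every $a$. Since $y-t(a)$ is nonincreasing, the weighted utility of the benchmarks is
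$$\int_0^1c_x(a)(y-t(a))\,da\ \le\ \int_0^1c^*_x(a)(y-t(a))\,da\ =\ \mathbb E\,\varphi_y(S).$$

**The score.** Draw independent copies $S,S'$. Then draw $A$ uniformly from
$$\big[\min(S,S')-\epsilon/2,\ \max(S,S')+\epsilon/2\big].$$
Clip $A$ to $[0,1]$, round it without bias to a neighboring $a_j$, and report $j/N$.

The clipped value can be coupled to lie within $\epsilon/2$ of a uniform point between $S$ and $S'$. By concavity and the Lipschitz bound, the weighted utility is at least $\mathbb E\varphi_y(S)-\epsilon/2$. So the combination of tests is nonnegative.

**Fairness.** Fix an event, and let $q(s,s')$ be the probability that $A$ falls in it given $S=s$ and $S'=s'$. Moving one endpoint of the interval gives $|\partial_sq|\le1/(|s-s'|+\epsilon)$ almost everywhere. Hence $\int_0^1|\partial_sq|\,ds\le2\ln(1+1/\epsilon)$. Also,
$$\mathbb E\,q(S,s')=q(0,s')+\int_0^1c_x^*(s)\,\partial_sq(s,s')\,ds.$$
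Replacing $x$ by $x'$ in one of the two draws therefore changes the probability by at most $2\ln(1+1/\epsilon)\,d(x,x')$. Replacing it in both changes the probability by at most twice this amount. The remaining steps do not depend on $x$. ∎

## S5 Proof of Impossibility (Theorem 5)

In both parts $X=\{0,1\}$ and $y=x$. We write $\mathbb E^0$ and $\mathbb E^1$ for expectations given $x$, and we may assume $\epsilon\le1$.

**Part (a).** Let $d(0,1)=\ln4$ and $\Pr[x=1]=\mu=1/(1+4^\lambda)$. The group with $g(0)=1$ and $g(1)=1/4$ is $1$-smooth. Put
$$Q_0=(1-\mu)\,\mathbb E^0h^2,\qquad Q_1=\mu\,\mathbb E^1h^2 .$$
Since $h$ is $\lambda$-fair, $Q_1\le\mu4^\lambda\,\mathbb E^0h^2=Q_0$. Since $h$ is $\epsilon$-calibrated,
$$\mu\,\mathbb E^1h=\mathbb E[yh]\le Q_0+Q_1+\epsilon .$$

The classifier $c\equiv0$ is fair. Integrating $\mathrm{Adv}_g(h;0,t)\ge-\epsilon$ over $t\in(0,1)$ gives
$$-\epsilon\ \le\ \mathbb E\big[g\,(yh-h^2/2)\big]\ =\ \frac{\mu\,\mathbb E^1h}{4}-\frac{Q_1}8-\frac{Q_0}2\ \le\ \frac\epsilon4+\frac{Q_1}{8}-\frac{Q_0}4\ \le\ \frac\epsilon4-\frac{Q_0}8 .$$
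Thus $Q_0\le10\epsilon$ and $\mathbb Eh^2\le20\epsilon$. Using calibration once more,
$$\mu\le\mathbb Eh+\epsilon\le\sqrt{20\epsilon}+\epsilon\le6\sqrt\epsilon .$$

**Part (b).** Let $x$ be uniform, let $d(0,1)=r=1/(1+\lambda)$, and put $q=e^{-r}$. Write $a=\mathbb E^0h$ and $b=\mathbb E^1[1-h]$. Fairness gives $a\ge e^{-\lambda r}(1-b)$, so $a+b\ge1/e$.

The groups with values $(1,q)$ and $(q,1)$ are $1$-smooth. Calibration for them implies $a-qb\le2\epsilon$ and $b-qa\le2\epsilon$. Adding these and using $1-q\ge r/2$, we get
$$4\epsilon\ge(1-q)(a+b)\ge r/(2e).$$
The claim follows because $8e<22$. ∎

## S6 Proof of the Matching Upper Bounds (Theorem 6)

Let $N=\lceil3/\epsilon\rceil$, $v_j=j/N$ and $t_i=(i-\frac12)/N$. Throughout this proof, "smooth" and "Lipschitz" refer to $\rho=(1+\gamma)d$, except when we name the $\gamma$-smooth groups. A $\Lambda$-smooth function satisfies
$$|\phi(x)-\phi(x')|\le\tfrac12\Lambda\,\rho(x,x')\,\big(\phi(x)+\phi(x')\big),\tag{S2}$$
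because the logarithmic mean is at most the arithmetic mean.

### S6.1 Reduction to a pointwise inequality

We apply Lemma 2 to scores with values in $\{v_0,\dots,v_N\}$ and to two kinds of tests:
$$\mathrm{Adv}_g(h;c,t_i)+\tfrac2N\,\mathbb Eg,\qquad\quad\mathbb E\Big[g\,\mathbf 1\{h=v_j\}\big(\pm(y-v_j)+\tfrac2N\big)\Big].$$
In the first kind, $g$ ranges over $\gamma$-smooth groups and $c$ over fair classifiers. In the second kind, $g\equiv1$ for part (a), while $g$ ranges over $\gamma$-smooth groups for part (b). By (S1), a score that makes all tests nonnegative has the required optimality and calibration. Let $T_0$ be a test of the first kind with $g\equiv1$.

Fix a combination with coefficients $\pi$. Let $\alpha_i$ and $\beta_i$ be the sums of $\pi gc$ and $\pi g(1-c)$ over tests of the first kind with threshold $t_i$. Let $z_j^\pm$ be the sum of $\pi g$ over tests of the second kind with value $v_j$ and the given sign. All of these are $1$-smooth functions of $x$. Define
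$$W=\sum_i(\alpha_i+\beta_i)>0,\qquad A_j=\sum_{i>j}\alpha_i,\qquad B_j=\sum_{i\le j}\beta_i,$$
$$z_j=z_j^+-z_j^-,\qquad Y_j=W+z_j^++z_j^-,\qquad S_j=B_j-A_j+z_j,$$
$$C_j=\sum_{i\le j}\beta_i(v_j-t_i)+\sum_{i>j}\alpha_i(t_i-v_j)+\frac{Y_j}N .$$
Then $Y_j$ and $C_j$ are positive and $1$-smooth, and
$$|S_j|\le Y_j\le NC_j.\tag{S3}$$
When the score reports $v_j$, the integrand of the combined test is
$$\ell_j(y)=C_j+S_j(y-v_j)+Y_j/N .$$

It suffices to find $\Lambda$-smooth weights $w_j(x)\ge0$, not all zero, such that $\sum_jw_j\ell_j(y)\ge0$ for all $x$ and $y$. Normalizing them gives a $2\Lambda(1+\gamma)$-fair score. We need $\Lambda=O(\log N)$ for (a) and $\Lambda=O(N)$ for (b), with absolute constants.

### S6.2 Weights on an interval

Add two virtual indices $-1$ and $N+1$, with $v_{-1}=0$ and $v_{N+1}=1$. Call $0,\dots,N$ the real indices. Fix $x$ and indices $a<b$. Assume $S_a<0$ if $a$ is real, and $S_b>0$ if $b$ is real.

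Let $\theta_j=S_j/(2NC_j)$, which lies in $[-\frac12,\frac12]$ by (S3). Put $F_a=1$ and
$$F_j=F_{j-1}\frac{1-\theta_j}{1+\theta_j},\qquad w_j=\frac{F_{j-1}+F_j}{2NC_j}\qquad(a<j<b).\tag{S4}$$
Set $w_a=F_a/|S_a|$ if $a$ is real, and $w_b=F_{b-1}/S_b$ if $b$ is real. All other real indices get weight zero. At least one weight is positive.

**Lemma 3.** *These weights satisfy $\sum_jw_j\big(C_j+S_j(y-v_j)\big)\ge0$ for $y\in\{0,1\}$.*

*Proof.* For $a<j<b$ we have $w_jS_j=F_{j-1}-F_j$. In the sum $\sum_j w_jS_j(y-v_j)$, real endpoints contribute $-F_a(y-v_a)$ and $F_{b-1}(y-v_b)$. At a virtual endpoint the corresponding expression is nonpositive, so including it can only lower the sum. Summation by parts then gives
$$\sum_jw_jS_j(y-v_j)\ \ge\ -\sum_{j=a}^{b-1}F_j\,(v_{j+1}-v_j).$$

Regard $F_j$ as a flow on the edge from $j$ to $j+1$. Each edge of nonzero length has length $1/N$ and two real endpoints. By (S3) and (S4), every real index $j\in[a,b]$ has $w_jC_j$ at least $1/(2N)$ times the total flow on its adjacent edges. So $\sum_jw_jC_j$ covers the loss above. ∎

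**Proof of part (b).** Take $a=-1$ and $b=N+1$ for every $x$. Each $\theta_j$ is the difference of the two $2$-smooth functions $(B_j+z_j^+)/(2NC_j)$ and $(A_j+z_j^-)/(2NC_j)$, whose sum is at most $1/2$. By (S2), $\theta_j$ is $1$-Lipschitz.

The map $\theta\mapsto\ln\frac{1-\theta}{1+\theta}$ is $\frac83$-Lipschitz on $[-\frac12,\frac12]$. Hence every $F_j$ is $\frac83(N+1)$-smooth, and every $w_j$ is $O(N)$-smooth. Lemma 3 completes the proof. ∎

### S6.3 Proof of part (a)

Now the numbers $z_j$ do not depend on $x$. We will use (S4) only on intervals where they are small, and then combine the intervals. Put $\sigma_j=A_j+B_j+W/N$, which is positive and $1$-smooth. Let $L=\ln(N+1)\ge1$.

**Lemma 4.** *For every $x$, we have $\sum_{j=0}^N\sigma_j/C_j\le8NL$.*

*Proof.* Let $P_j=\sum_{i\le j}\beta_i(v_j-t_i)+W/N$, so that $P_j\le C_j$. We have $B_j/N\le P_j$ for all $j$, and $P_{j+1}\ge P_j+B_j/N$ for $j<N$. Since $\ln(1+u)\ge u/2$ on $[0,1]$,
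$$\sum_{j<N}\frac{B_j}{C_j}\le2N\ln\frac{P_N}{P_0}\le2NL .$$
The term $j=N$ is at most $N$. The same bounds hold for $A_j$ by symmetry, and the terms $W/(NC_j)$ sum to at most $N+1$. The total is at most $4NL+3N+1\le8NL$. ∎

**Valid intervals.** Call a pair $a<b$ *valid at $x$* if all of the following hold:

- $a=-1$ or $z_a\le-2\sigma_a$;
- $b=N+1$ or $z_b\ge2\sigma_b$;
- $|z_j|\le8\sigma_j$ for $a<j<b$.

Since $|S_j-z_j|\le\sigma_j$, Lemma 3 applies to every valid pair.

For each $x$, some pair is valid throughout the ball of $\rho$-radius $\ln2$ around $x$. To find it, let $b$ be the first real index with $z_b\ge4\sigma_b(x)$, or $N+1$ if there is none. Let $a$ be the last real index before $b$ with $z_a\le-4\sigma_a(x)$, or $-1$ if there is none. On the ball each $\sigma_j$ changes by a factor of at most $2$, so all three conditions hold there.

**Smoothness on a valid set.** Fix a pair, and let $x,x'$ be two points where it is valid. For $a<j<b$, apply (S2) to the $2$-smooth functions $A_j/C_j$, $B_j/C_j$ and $|z_j|/C_j$. Their sum is at most $9\sigma_j/C_j$ at both points, so
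$$|\theta_j(x)-\theta_j(x')|\le\frac{9\rho(x,x')}{2N}\left(\frac{\sigma_j(x)}{C_j(x)}+\frac{\sigma_j(x')}{C_j(x')}\right).$$
By Lemma 4, these differences sum to at most $72L\,\rho(x,x')$. Hence each $\ln F_j$ is $192L$-Lipschitz on the valid set.

At a real endpoint $e$, we have $|S_e|\ge|z_e|/2$ at both points. Also, (S2) gives $|S_e(x)-S_e(x')|\le\rho(x,x')|z_e|/2$. So $\ln|S_e|$ is $1$-Lipschitz on the valid set. It follows that $\ln w_j$ is $(192L+1)$-Lipschitz there, for every real $j\in[a,b]$.

A real-valued Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant [18]. Extend these functions $\ln w_j$ to $X$, and then rescale the weights so that $\sum_jw_jY_j=1$ at every $x$. The resulting weights are $O(L)$-smooth. By Lemma 3 and (S3),
$$\sum_jw_j\ell_j(y)\ \ge\ \begin{cases}1/N&\text{where the pair is valid,}\\-1&\text{everywhere.}\end{cases}\tag{S5}$$

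**Combining the intervals.** We weight the pairs as in the exponential mechanism [19]. Let $J\le(N+3)^2$ be the number of pairs that are valid somewhere. For such a pair $p$, write $w^p_j$ for its weights. Let $r_p(x)$ be the minimum of $\ln2$ and the $\rho$-distance from $x$ to the set where $p$ is not valid. This function is $1$-Lipschitz, and it vanishes where $p$ is not valid. Define
$$w_j(x)=\sum_p e^{\kappa r_p(x)}\,w_j^p(x),\qquad\kappa=\log_2(NJ)=O(L).$$
These weights are $O(L)$-smooth.

At each $x$, some pair has $r_p(x)=\ln2$. By (S5), it contributes at least $2^\kappa/N=J$ to $\sum_jw_j\ell_j(y)$. The other valid pairs contribute nonnegative amounts, and each invalid pair contributes at least $-1$. The total is therefore nonnegative, which proves part (a). ∎
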